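\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\def\la{\langle}
\def\ra{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\indi}{\boldsymbol 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{On the failure of concentration for disordered Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Sherrington-Kirkpatrick model with vector spins whose energy under the Gibbs measure fills the whole interval between the one-sided derivatives of the free energy. This answers a question of Auffinger and Chen. We then determine how much disorder is needed for the energy to spread. Consider the worst-case thermal fluctuation of $H_N/N$ among Hamiltonians of variance at most $N$ in which $M\geq N$ i.i.d.\ centered couplings, with all exponential moments, multiply uniformly bounded observables. For $M=\lfloor\alpha N\rfloor$, it vanishes at inverse temperature $\beta$ if and only if $\sum_x e^{-\beta|x|/\sqrt{\alpha}}$ diverges, the sum running over the support of the unit-variance coupling law. For $N\ll M\ll N^2$, it vanishes if and only if the support has at least three points. For $M$ of order $N^2$, it never vanishes. For Gaussian and finitely supported couplings we find its exact order for all $N\leq M\leq N^2$.
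\end{abstract}

\section{Introduction and main results}

The purpose of this paper is to describe what remains of the concentration of a disordered Hamiltonian when its free energy is not known to be differentiable. We work in the setting of Auffinger and Chen \cite{AC}. Let $\nu_N$ be a possibly random probability measure on a space $\Sigma_N$ and let $H_N$ be a random function on $\Sigma_N$. For $\beta>0$, put
\[
Z_N(\beta)=\int e^{\beta H_N}d\nu_N,\qquad F_N(\beta)=\frac1N\log Z_N(\beta),\qquad
dG_{N,\beta}=\frac{e^{\beta H_N}}{Z_N(\beta)}\,d\nu_N,
\]
and write $\la\cdot\ra_\beta$ for the average under $G_{N,\beta}$.

Suppose that $F_N$ converges a.s.\ to a nonrandom function $F$ near $\beta$. It was shown in \cite{AC} that if $F'(\beta)$ exists, then $\la|H_N/N-F'(\beta)|\ra_\beta\to0$ a.s.; see Panchenko \cite{P10} for an earlier averaged version. In general, the energy is only confined to the interval between the one-sided derivatives $D_-F(\beta)$ and $D_+F(\beta)$. Remark 3 of \cite{AC} asks for examples in which it is supported at several points inside this interval.

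Without disorder, coexistence of different energies is classical, as in the Curie-Weiss-Potts model \cite{EW}. Disorder works against it. The free energies of competing phases tend to fluctuate by a diverging amount, so that a given sample selects only one of them \cite{AW,IK}. Our first result answers the question with a spin glass that has no deterministic interaction and no parameter tuned with $N$. Let $\rho$ be a compactly supported probability measure on $\R^d$ and consider the Sherrington-Kirkpatrick (SK) model with vector spins \cite{P18},
\begin{align}\label{sk}
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^Ng_{ij}\,\sigma_i\cdot\sigma_j,\qquad \nu_N=\rho^{\otimes N},
\end{align}
where the $g_{ij}$ are i.i.d.\ standard normal. Let $\mu_N$ be the distribution of $H_N/N$ under $G_{N,1}$. It is a random probability measure on $\R$.

\begin{theorem}\label{thm1}
There exist $d$, $\rho$ and a nondegenerate compact interval $J$ such that the following hold for the model \eqref{sk}, with $\mu_0$ the uniform probability measure on $J$.
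\begin{enumerate}
\item[$(i)$] For each $\beta\in(0,2)$, $F_N(\beta)$ converges a.s.\ to a nonrandom $F(\beta)$. Moreover, $D_-F(1)=\min J$ and $D_+F(1)=\max J$.
\item[$(ii)$] The sequence $(\mu_N)$ is tight, and each of its limits in distribution is a.s.\ mutually absolutely continuous with $\mu_0$.
\item[$(iii)$] Almost surely, for all $E\in J$ and $\varepsilon>0$,
\[
\lim_{N\to\infty}\frac1N\log\int\indi_{\{|H_N/N-E|\leq\varepsilon\}}e^{H_N}d\nu_N=F(1).
\]
\end{enumerate}
Given any finite set of at least two real numbers, the same holds with $J$ a suitable translate of this set, for some $d$ and some finitely supported $\rho$.
\end{theorem}

Thus the interval in \cite{AC} cannot be reduced, under either the free energy or the Gibbs average.

The model \eqref{sk} uses $N^2$ couplings, and we next ask whether fewer would do. Fix $\beta>0$ and a probability measure $P$ on $\R$ with mean zero, variance one, and $\int e^{t|x|}P(dx)<\infty$ for all $t>0$. Denote its support by $K$. For $M\geq N$, let $g,g_1,\ldots,g_M$ be i.i.d.\ with law $P$, and consider
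\begin{align}\label{ham}
H_N(\sigma)=\sqrt{\frac NM}\sum_{e=1}^Mg_e\phi_e(\sigma),\qquad \phi_e:\Sigma_N\to[-1,1],
\end{align}
where the $\phi_e$ are nonrandom and measurable, and $\nu_N$ is independent of the couplings. Random field models and spin glasses on graphs or hypergraphs have this form, with any other interactions absorbed into $\nu_N$. The worst-case thermal fluctuation of the energy is
\[
\D(N,M)=\sup_{\Sigma_N,\nu_N,(\phi_e)}\e\Bigl\la\Bigl|\frac{H_N}N-\Bigl\la\frac{H_N}N\Bigr\ra_\beta\Bigr|\Bigr\ra_\beta.
\]
No convergence or differentiability of the free energy is assumed. From now on, $c$ and $C$ denote positive constants that do not depend on $N$, $M$ or the choice of model in this supremum.

Let $r$ be the smallest degree of a real polynomial $p$ such that
\begin{align}\label{defr}
p=0\ \text{ on }K\qquad\text{and}\qquad \e\, gp'(g)\neq0,
\end{align}
with $r=\infty$ if $K$ is infinite. If $K$ has $n$ points, then $n\leq r\leq 2n-1$. For the upper bound, take $p$ with a simple zero at one nonzero point of $K$ and double zeros at the others. If $n=2$, then $r=2$, because $\e\, gp'(g)=2$ for every monic quadratic $p$.

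\begin{theorem}\label{thm2}
\begin{enumerate}
\item[$(i)$] For every $P$ and all $M\geq N$, we have $\D(N,M)\geq c\min(1,M^{1/4}N^{-1/2})$.
\item[$(ii)$] If $P$ is Gaussian, then $\D(N,M)\leq CM^{1/4}N^{-1/2}$ for all $M\geq N$.
\item[$(iii)$] If $K$ is finite, then for all $N\leq M\leq N^2$,
\[
c\Bigl(\frac{M^{1/4}}{N^{1/2}}+\Bigl(\frac NM\Bigr)^{r/2-1}\Bigr)\leq\D(N,M)\leq C\Bigl(\frac{M^{1/4}}{N^{1/2}}+\Bigl(\frac NM\Bigr)^{r/2-1}\Bigr).
\]
\end{enumerate}
\end{theorem}

For a general law $P$, the next theorem decides whether concentration is automatic. The answer depends on $P$ only through its support.

\begin{theorem}\label{thm3}
Let $M=M_N$ and $N\to\infty$.
\begin{enumerate}
\item[$(i)$] If $M=\lfloor\alpha N\rfloor$ for a fixed $\alpha\geq1$, then $\D(N,M)\to0$ if and only if
\begin{align}\label{bl}
\sum_{x\in K}e^{-\beta|x|/\sqrt\alpha}=\infty.
\end{align}
\item[$(ii)$] If $M/N\to\infty$ and $M/N^2\to0$, then $\D(N,M)\to0$ if and only if $K$ has at least three points.
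\item[$(iii)$] If $\liminf M/N^2>0$, then $\D(N,M)$ does not tend to zero.
\end{enumerate}
Whenever convergence fails in these three cases, $\liminf\D(N,M)>0$.
\end{theorem}

\begin{remark}
The closest earlier results concern Gaussian couplings. Chatterjee \cite{C} proved thermal concentration of the random field energy in the random field Ising model. Chen and Panchenko \cite[Theorem 4]{CP} simplified and generalized his bound. In our normalization their result reads
\[
\e\bigl\la(H_N/N-\la H_N/N\ra_\beta)^2\bigr\ra_\beta\leq\sqrt2\,\beta^{-1}MN^{-3/2},
\]
which gives concentration for $M\ll N^{3/2}$. Theorem \ref{thm2} shows that this is of optimal order for $M=N$, and that the true threshold is $M\ll N^2$. Item $(ii)$ of that theorem is just their argument with a better a priori bound on the energy. Our contribution lies in the lower bounds and in the non-Gaussian laws. The underlying principle, that a small change of temperature cannot be told apart from a fluctuation of the disorder, goes back to the finite-size scaling bound of Chayes, Chayes, Fisher and Spencer \cite{CCFS}.
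\end{remark}

\begin{remark}
Theorems \ref{thm2} and \ref{thm3} concern fluctuations around $\la H_N/N\ra_\beta$, which may itself vary from sample to sample. The upper bounds hold for every model \eqref{ham}, and also for the root mean square deviation. The lower bounds come from models built for the purpose, in which $\nu_N$ depends on $N$, $M$ and $\beta$ and, unlike in Theorem \ref{thm1}, is not a product measure.
\end{remark}

\begin{example}
If $K$ has an accumulation point, then \eqref{bl} holds for all $\alpha$ and $\beta$. If $K$ lies in an arithmetic progression, as for $\pm1$ or normalized Poisson couplings, then \eqref{bl} always fails. Now let $n\geq1$ be a geometric random variable, let $s^2=\Var(\log n)$, and let $g=(\log n-\e\log n)/s$. For this law, concentration at $M=\lfloor\alpha N\rfloor$ is automatic exactly when $\beta\leq s\sqrt\alpha$.
\end{example}

\begin{example}
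Let $P$ be symmetric with three atoms, as in a bond-diluted $\pm J$ model. Then $r=4$. In terms of $\alpha=M/N\in[1,N]$, the quantity $\D(N,M)$ is of order $(\alpha/N)^{1/4}+1/\alpha$. Macroscopic thermal fluctuations are thus possible for bounded $\alpha$ and for $\alpha$ of order $N$, but nowhere in between. The minimal order is $N^{-1/5}$, attained at $\alpha=N^{1/5}$. For undiluted $\pm1$ couplings, $\D(N,M)\geq c$ for every $M\geq N$.
\end{example}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

For Theorem \ref{thm1}, we split each spin into amplitudes and signs. Given the amplitudes, the signs form Ising SK models at high temperature, whose free energies fluctuate by a bounded amount. Summing them out leaves a Curie-Weiss model for the amplitudes. We arrange for this model to have a symmetry that does not preserve the energy.

We first control the sum over the signs. For $u\in[0,\infty)^N$, let $\bar u=N^{-1}\sum_iu_i$ and
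\[
\Phi(u)=\log\Bigl(2^{-N}\sum_{s\in\{\pm1\}^N}\exp\Bigl(\frac1{\sqrt N}\sum_{i,j}g_{ij}\sqrt{u_iu_j}\,s_is_j\Bigr)\Bigr).
\]
Let $\Omega_N$ be the event that the matrix $\mathbf g=(g_{ij})$ has operator norm at most $3\sqrt N$. Since $\e\|\mathbf g\|\leq2\sqrt N$, Gaussian concentration gives $\p(\Omega_N^c)\leq e^{-N/2}$.

\begin{proposition}\label{prop1}
Let $u_0=1/24$. For each $t\in\R$, the quantity
$\e\,\indi_{\Omega_N}\exp\bigl(t(\Phi(u)-N\bar u^2/2)\bigr)$
is bounded uniformly in $N\geq8$ and $u\in[0,u_0]^N$.
\end{proposition}

\begin{proof}
On $\Omega_N$, the Ising measure defined by $\Phi(u)$ is proportional to $\exp(s\cdot Bs/2)$ for a symmetric matrix $B$ with $\|B\|\leq6u_0=1/4$. We bound its covariance by the decomposition of Bauerschmidt and Bodineau \cite{BB}. Put $A=B+I/4$, so that $0\preceq A\preceq I/2$, and let $y=A^{1/2}s+z$ with $z$ an independent standard normal vector. Given $y$, the spins are independent with means $\tanh((A^{1/2}y)_i)$. The negative log-density of $y$ has Hessian at least $I-A\succeq I/2$, so $y$ satisfies the Poincar\'e inequality with constant $2$. Hence, for $v\in\R^N$,
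\[
\Var(v\cdot s)\leq|v|^2+2\|A\||v|^2\leq2|v|^2.
\]
The spins are centered, so their two-point matrix has Hilbert-Schmidt norm at most $2\sqrt N$. The gradient of $\Phi(u)$ in $\mathbf g$ therefore has norm at most $2u_0\leq1$ on the convex set $\Omega_N$. Let $\tilde\Phi$ be a $1$-Lipschitz function of $\mathbf g$ that equals $\Phi(u)$ on $\Omega_N$.

Set $W=\exp(\Phi(u)-N\bar u^2/2)$. Then $\e W=1$. With $s$ uniform and $z$ a standard normal variable,
\[
\e W^2=\e\exp\Bigl(\frac1N\Bigl(\sum_iu_is_i\Bigr)^2\Bigr)=\e\prod_i\cosh\bigl(zu_i\sqrt{2/N}\bigr)\leq\e e^{u_0^2z^2}\leq2.
\]
By the Paley-Zygmund and Markov inequalities, $\p(1/2\leq W\leq16)\geq1/16$. Thus $|\tilde\Phi-N\bar u^2/2|\leq\log16$ with probability at least $1/16-e^{-4}>1/32$. As $\Var\tilde\Phi\leq1$, we get $|\e\tilde\Phi-N\bar u^2/2|\leq C$. The claim follows from $\e e^{t(\tilde\Phi-\e\tilde\Phi)}\leq e^{t^2/2}$.
\end{proof}

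\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Let $\gamma$ be a compactly supported probability measure on $[0,\infty)^k$, to be chosen below, and let $\tilde\gamma(dx)\propto e^{-|x|^2/2}\gamma(dx)$. Fix an integer $L$ such that $2|x|/\sqrt L\leq u_0$ on $\supp\gamma$. Take $d=kL$ and let $\rho$ be the law of
\[
\bigl(L^{-1/4}\sqrt{x^m}\,s^{m,l}\bigr)_{m\leq k,\,l\leq L},
\]
where $x=(x^1,\ldots,x^k)$ has law $\tilde\gamma$ and the $s^{m,l}$ are independent uniform signs. A configuration $\sigma$ determines the amplitudes $\mathbf x=(x_1,\ldots,x_N)$ and their mean $\bar x\in\R^k$. Write $\mathbf x^m=(x_i^m)_{i\leq N}$. Averaging $e^{\beta H_N}$ over the signs gives
\[
\prod_{m\leq k}\exp\bigl(L\Phi(\beta\mathbf x^m/\sqrt L)\bigr)=:e^{N\beta^2|\bar x|^2/2}\,W_\beta(\mathbf x).
\]
By Proposition \ref{prop1} and H\"older's inequality, for each $t\in\R$,
\begin{align}\label{mom}
\e\,\indi_{\Omega_N}W_\beta(\mathbf x)^t\leq C_t\qquad\text{uniformly in }N\geq8,\ \beta\in[0,2]\text{ and }\mathbf x\in(\supp\gamma)^N.
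\end{align}
Define the nonrandom Curie-Weiss measure $Q_{N,\beta}=\bar Z_N(\beta)^{-1}e^{N\beta^2|\bar x|^2/2}\,\tilde\gamma^{\otimes N}$, where $\bar Z_N(\beta)$ is the normalizing constant. Then $Z_N(\beta)/\bar Z_N(\beta)=\int W_\beta\,dQ_{N,\beta}$. By \eqref{mom}, Jensen's inequality and the Borel-Cantelli lemma, this ratio a.s.\ lies in $[N^{-2},N^2]$ for all large $N$. Cram\'er's theorem and Varadhan's lemma now yield
\[
F_N(\beta)\to F(\beta):=\max_{y\in\R^k}\bigl(\beta^2|y|^2/2-I(y)\bigr)\quad\text{a.s.},
\]
where $I$ is the Legendre transform of $\Lambda(z)=\log\int e^{z\cdot x}\tilde\gamma(dx)$. Let $\mathcal Y$ be the set of maximizers at $\beta=1$. Since $I$ is lower semicontinuous with bounded domain,
\begin{align}\label{danskin}
D_-F(1)=\min_{y\in\mathcal Y}|y|^2,\qquad D_+F(1)=\max_{y\in\mathcal Y}|y|^2.
\end{align}
Also, $\bar x$ concentrates on $\mathcal Y$ under $Q_{N,1}$.

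To identify $\mathcal Y$, maximize $z\cdot y-|z|^2/2-I(y)$ jointly in $(y,z)$. Every maximizer has $z=y$. Performing the two maximizations in either order shows that $\mathcal Y$ is the set of maximizers of $\Lambda(z)-|z|^2/2$, that is, of
\[
\Theta(z)=\int e^{-|z-x|^2/2}\gamma(dx).
\]
Moreover,
\[
Q_{N,1}(d\mathbf x)\propto\exp\Bigl(-\frac12\sum_i|x_i-\bar x|^2\Bigr)\gamma^{\otimes N}(d\mathbf x).
\]
So the law of $\bar x$ is invariant under every affine isometry that preserves $\gamma$. If these isometries act transitively on $\mathcal Y$, that law converges to the invariant probability measure on $\mathcal Y$. We use two choices of $\gamma$.

For the interval, let $\gamma$ be uniform on the sphere of radius $2$ about $x_*=(2,2,2)$ in $\R^3$. With $v=|z|^2$,
\[
\log\Theta(x_*+z)=-2-\frac v2+\log\frac{\sinh2\sqrt v}{2\sqrt v}=-2-\frac v2+\sum_{n\geq1}\log\Bigl(1+\frac{4v}{\pi^2n^2}\Bigr).
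\]
This is strictly concave in $v$, has slope $1/6$ at $v=0$, and tends to $-\infty$. Hence $\mathcal Y$ is a sphere about $x_*$ of some radius $R>0$. On it, $|y|^2=12+R^2+2x_*\cdot(y-x_*)$. A linear projection of the uniform measure on a sphere in $\R^3$ is uniform. So $|y|^2$ is uniformly distributed on $J=[(\sqrt{12}-R)^2,(\sqrt{12}+R)^2]$.

For a finite set $\{t_1,\ldots,t_k\}$, let $\gamma$ be uniform on the points $x_*+R\mathbf e_j$, where $\mathbf e_1,\ldots,\mathbf e_k$ is the standard basis and $R$ is large. Outside the balls of radius $1/2$ about these points, $k\Theta\leq e^{-1/8}+ke^{-R^2/4}<1$, whereas $k\Theta>1$ at their centers. On each ball $\Theta$ is strictly concave, since the nearest Gaussian is uniformly concave there and the others have small Hessians. By permutation symmetry, $\mathcal Y$ consists of $k$ points $y_j=x_*+p\,\mathbf e_j+q(1,\ldots,1)$, where $p>0$ and $q$ do not depend on $x_*$. Choose $x_*^j=(t_j-\min_it_i)/(2p)$. Then $|y_j|^2-t_j$ does not depend on $j$, and we let $J=\{|y_1|^2,\ldots,|y_k|^2\}$.

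In both cases \eqref{danskin} proves $(i)$, and the law $q_N$ of $|\bar x|^2$ under $Q:=Q_{N,1}$ converges to $\mu_0$. It remains to pass from $q_N$ to $\mu_N$. Let $\mu_N'$ be the law of $|\bar x|^2$ under $G_{N,1}$, and put $T_N=\int(W_1^2+W_1^{-2})\,dQ$. For continuous $f:\R\to[0,1]$, we have $\mu_N'(f)=\int f(|\bar x|^2)W_1\,dQ/\int W_1\,dQ$. The Cauchy-Schwarz and Jensen inequalities give
\begin{align}\label{contig}
T_N^{-1}q_N(f)^2\leq\mu_N'(f)\leq T_N\,q_N(f)^{1/2}.
\end{align}
Next, with $\delta=\pm N^{-1/2}$,
\[
\bigl\la e^{\delta(H_N-N|\bar x|^2)}\bigr\ra_1=\frac{\int e^{|\bar x|^2/2}\,W_{1+\delta}\,dQ}{\int W_1\,dQ}.
\]
Put $T_N'=\la\exp(\sqrt N\,|H_N/N-|\bar x|^2|)\ra_1$. The last display and \eqref{mom} imply
\begin{align}\label{tight}
\e\,\indi_{\Omega_N}(T_N+T_N')\leq C.
\end{align}
In particular, the Wasserstein distance between $\mu_N$ and $\mu_N'$ tends to zero in probability. The measures $\mu_N'$ live on a fixed compact interval, so $(\mu_N)$ is tight. If $\mu$ is a limit point, pass to a subsequence along which $(\mu_N',T_N)$ converges in distribution to $(\mu,T)$, with $T<\infty$. From \eqref{contig}, a.s.
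\[
T^{-1}\mu_0(f)^2\leq\mu(f)\leq T\mu_0(f)^{1/2}
\]
for a countable dense family of functions $f$. Approximation in $L^1(\mu+\mu_0)$ extends this to indicators of Borel sets, which proves $(ii)$.

Finally, \eqref{tight} shows that a.s.\ $T_N+T_N'\leq N^2$ for all large $N$. Given $E\in J$ and $\varepsilon>0$, take $f$ supported in $[E-\varepsilon/2,E+\varepsilon/2]$ with $f(E)=1$. By \eqref{contig} and Markov's inequality, for large $N$,
\[
G_{N,1}\bigl(|H_N/N-E|\leq\varepsilon\bigr)\geq N^{-2}q_N(f)^2-N^2e^{-\varepsilon\sqrt N/2}.
\]
Since $q_N(f)\to\mu_0(f)>0$, this gives $(iii)$.
\end{proof}

We turn to the models \eqref{ham}. Write $a=\sqrt{N/M}$, $X=H_N/N$ and $\la\cdot\ra=\la\cdot\ra_\beta$. The Gaussian argument of \cite{CP} rests on the identity $\e\, gf'(g)=\e(g^2-1)f(g)$. For a general $P$ there may be no such identity, but an approximate one is enough, and only for functions that extend analytically to a strip.

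Let $\mathcal A$ be the set of holomorphic functions $f$ on $\{|\im w|<\pi/2\}$ that are real on $\R$ and satisfy
\[
|f(w)|\leq\frac{e^{3|w|}}{\cos(\im w)}.
\]
By Cauchy's estimates,
\begin{align}\label{cauchy}
|f^{(j)}(w)|\leq C_je^{3|w|}\qquad\text{for }f\in\mathcal A,\ w\in\R,\ j\geq0.
\end{align}
Let $L_0^2$ be the space of mean zero functions in $L^2(P)$. For $h\in L_0^2$ and $\tau>0$, define
\[
b(h,\tau)=\sup_{f\in\mathcal A}\bigl|\e\bigl[\tau gf'(\tau g)-h(g)f(\tau g)\bigr]\bigr|.
\]
By \eqref{cauchy}, this is finite and continuous in $\tau$.

\begin{proposition}\label{prop2}
For every model \eqref{ham} and every $h\in L_0^2$,
\[
\bigl(\e\la(X-\la X\ra)^2\ra\bigr)^{1/2}\leq C(1+\|h\|_2)^{1/2}\frac{M^{1/4}}{N^{1/2}}+C\frac MN\,b(h,\beta a),
\]
where $C$ depends only on $P$ and $\beta$.
\end{proposition}

\begin{proof}
By conditioning, we may assume that $\nu_N$ is nonrandom. Jensen's inequality for $Z_N(\beta)$ gives
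\[
\la e^{\pm H_N}\ra\leq\int\exp\Bigl((\beta\pm1)H_N(\sigma)-\beta\int H_N\,d\nu_N\Bigr)\nu_N(d\sigma).
\]
The exponent is a linear form in the $g_e$ with coefficients bounded by $(2\beta+1)a$. Since $\log\e e^{tg}\leq Ct^2$ for $|t|\leq2\beta+1$, we get $\e\la e^{N|X|}\ra\leq2e^{CN}$. Another use of Jensen's inequality yields $\e\la X^2\ra\leq C$.

Put $U=\la X\ra$ and $V=\e\la(X-U)^2\ra$. Differentiating in the couplings,
\begin{align}\label{euler}
\sum_e\e\, g_e\partial_eU=\e U+\beta NV.
\end{align}
Since the $h(g_e)$ are independent and centered,
\begin{align}\label{score}
\Bigl|\sum_e\e\, h(g_e)U\Bigr|\leq C\sqrt M\|h\|_2.
\end{align}
We compare the two sums term by term. Let $X_e=X-ag_e\phi_e/N$ and let $\la\cdot\ra_e$ be the Gibbs average for the Hamiltonian $NX_e$. Then $U=\la X_e\ra_e+f_e(\beta ag_e)$, where
\[
f_e(w)=\frac{\bigl\la\bigl(X_e-\la X_e\ra_e+w\phi_e/(\beta N)\bigr)e^{w\phi_e}\bigr\ra_e}{\la e^{w\phi_e}\ra_e}.
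\]
For $|\im w|<\pi/2$, the denominator has real part at least $e^{-|w|}\cos(\im w)$. Hence $f_e/\kappa_e\in\mathcal A$, where
\[
\kappa_e=\bigl\la|X_e-\la X_e\ra_e|\bigr\ra_e+\frac1{\beta N}.
\]
The objects $f_e$, $\kappa_e$ and $\la X_e\ra_e$ are independent of $g_e$. Integrating first in $g_e$, we obtain
\begin{align}\label{oneedge}
\bigl|\e[g_e\partial_eU-h(g_e)U]\bigr|\leq b(h,\beta a)\,\e\kappa_e.
\end{align}
The density of $\la\cdot\ra_e$ with respect to $\la\cdot\ra$ is at most $e^{2\beta|g_e|}$. With two replicas $\sigma^1,\sigma^2$,
\[
\bigl\la|X_e-\la X_e\ra_e|\bigr\ra_e\leq\bigl\la|X_e(\sigma^1)-X_e(\sigma^2)|\bigr\ra_e\leq e^{4\beta|g_e|}\Bigl(\bigl\la|X(\sigma^1)-X(\sigma^2)|\bigr\ra+\frac{2|g_e|}N\Bigr).
\]
So $\e\kappa_e\leq C(\sqrt V+1/N)$ by the Cauchy-Schwarz inequality. Combining \eqref{euler}, \eqref{score} and \eqref{oneedge},
\[
V\leq C(1+\|h\|_2)\frac{\sqrt M}N+C\frac MN\,b(h,\beta a)\Bigl(\sqrt V+\frac1N\Bigr).
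\]
Solving this quadratic inequality for $\sqrt V$ proves the claim.
\end{proof}

The next lemma supplies the functions $h$. Its second part uses a minimax duality that is familiar from the estimation of linear functionals \cite{DL}.

\begin{lemma}\label{lem1}
\begin{enumerate}
\item[$(i)$] For each integer $1\leq j\leq r$, there exists $h\in L_0^2$ such that $b(h,\tau)\leq C\tau^j$ for all $0<\tau\leq\beta$.
\item[$(ii)$] If $\sum_{x\in K}e^{-\tau|x|}=\infty$, then $\inf_{h\in L_0^2}b(h,\tau)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ On polynomials of degree less than $j$, the functional $p\mapsto\e\, gp'(g)$ depends only on the restriction of $p$ to $K$, by the definition of $r$. It is therefore represented as $\e\, h(g)p(g)$ for some $h\in L^2(P)$, and taking $p=1$ shows that $h\in L_0^2$. In the definition of $b$, we may thus replace $f$ by the remainder $\tilde f$ of its Taylor polynomial of degree $j-1$ at zero. By \eqref{cauchy}, $|\tilde f(w)|+|w\tilde f'(w)|\leq C|w|^je^{3|w|}$ for real $w$, and $(i)$ follows.

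$(ii)$ We first show that a function $f\in\mathcal A$ equal to a constant $f_0$ on $\tau K$ is constant. If $K$ has an accumulation point, this is the identity theorem. Otherwise, after a reflection, we may assume that $K$ contains points $x_n\uparrow\infty$ with $\sum_ne^{-\tau x_n}=\infty$. The function $\zeta^{-4}(f(\log\zeta)-f_0)$ is bounded on $\{\re\zeta>1\}$, because $\cos(\arg\zeta)\geq1/|\zeta|$ there. It vanishes at the points $\zeta_n=e^{\tau x_n}$. The real zeros $\zeta_n\geq2$ of a nonzero bounded holomorphic function on this half-plane satisfy the Blaschke condition $\sum_n1/\zeta_n<\infty$; see \cite[Chapter II]{G}. Hence $f\equiv f_0$.

The set $\mathcal A$ is convex, symmetric, and compact under locally uniform convergence. By \eqref{cauchy}, the maps $f\mapsto\ell(f):=\e\,\tau gf'(\tau g)$ and $f\mapsto f(\tau g)\in L^2$ are continuous on it. For a continuous bilinear function on a product of convex sets, one of which is compact, the infimum and supremum can be interchanged \cite{S}. Therefore
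\[
\inf_{h\in L_0^2,\ \|h\|_2\leq n}b(h,\tau)=\max_{f\in\mathcal A}\Bigl(\ell(f)-n\sqrt{\Var f(\tau g)}\Bigr).
\]
Let $f_n$ attain this maximum. The maximum is nonnegative and $\ell$ is bounded, so $\Var f_n(\tau g)\to0$. Every limit point of $(f_n)$ is then constant on $\tau K$, hence constant. Thus $\ell(f_n)\to0$, which proves $(ii)$.
\end{proof}

All of our lower bounds use Jensen's inequality in the same way: the mean deviation $\la|X-\la X\ra|\ra$ is at least that of any conditional Gibbs mean of $X$.

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Item $(ii)$ follows from Proposition \ref{prop2} with $h(x)=x^2-1$, for which $b=0$. The upper bound in $(iii)$ follows from Proposition \ref{prop2} and Lemma \ref{lem1}$(i)$ with $j=r$.

To prove $(i)$, let $S=\max(1,N/\sqrt M)$ and $w_e=\beta ag_e$. For $t\in[0,1]$, put
\[
Y(t)=\sum_e\log\cosh(tw_e),\qquad\xi(t)=Y(t)-\e Y(t).
\]
Both $\xi''(0)$ and $\xi'''(t)$ are sums of $M$ independent centered variables of variance at most $Ca^4$. As $Ma^4\leq S^2$, we get $\e\sup_{[0,1]}|\xi''|\leq CS$. The variable $Y'(1/2)=\sum_ew_e\tanh(w_e/2)$ has mean at least $cN$ and second moment at most $CN^2$. By the Paley-Zygmund and Markov inequalities, there is a constant $A$ such that the event
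\[
\Omega=\Bigl\{Y'(1/2)\geq cN,\ \sup_{[0,1]}|\xi''|\leq AS\Bigr\}
\]
has probability at least $c$. On $\Omega$ we also have $|\xi|\leq AS$, since $\xi(0)=\xi'(0)=0$.

Take $\Sigma_N=[1/2,1]\times\{\pm1\}^M$ and $\phi_e(t,s)=ts_e$. Under $\nu_N$, let $s$ be uniform and let $t$ be independent of $s$, with density proportional to $\exp(-\e Y(t)-64AS(t-3/4)^2)$. The Gibbs density of $t$ is then proportional to $e^{\psi(t)}$, where
\[
\psi(t)=\xi(t)-64AS(t-3/4)^2.
\]
On $\Omega$, the value $\psi(3/4)$ exceeds $\psi(1/2)$ and $\psi(1)$. So $\psi$ attains its maximum on $[1/2,1]$ at an interior point $t_*$, and $\psi(t)\geq\psi(t_*)-65AS(t-t_*)^2$. It follows that $\int_{1/2}^1 e^\psi dt\geq cS^{-1/2}e^{\psi(t_*)}$, and the Gibbs density of $t$ is at most $C\sqrt S$.

The conditional mean of $X$ given $t$ is $tY'(t)/(\beta N)$. Since $Y$ is convex, the derivative of this function of $t$ is at least $Y'(1/2)/(\beta N)\geq c$. The conditional mean thus also has a density bounded by $C\sqrt S$, and its mean deviation is at least $c/\sqrt S$. This holds on $\Omega$, which proves $(i)$.

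It remains to show that $\D(N,M)\geq ca^{r-2}$ when $K$ is finite. We build two phases with exactly equal partition functions and different energies. Let $p$ be a polynomial of degree $r$ satisfying \eqref{defr}. Let $\eta\in(0,1]$ be a small constant, $\tau=\eta\beta a$, and $q(w)=\tau^rp(w/\tau)$. The coefficients of $q$ are bounded uniformly in $\tau\leq\beta$. Fix a smooth probability density $\chi$ supported in $(-1,1)$, and set $f=q(-d/ds)\chi$. Then $\varepsilon|f|\leq1/2$ for a constant $\varepsilon>0$ independent of $\tau$. Define positive measures $\rho_\pm(ds)=(1\pm\varepsilon f(s))\,ds$ on $[-1,1]$. Integration by parts gives
\[
m_\pm(w):=\int e^{ws}\rho_\pm(ds)=m(w)\pm\varepsilon q(w)\tilde\chi(w),
\]
where $m(w)=\int_{-1}^1e^{ws}ds$ and $\tilde\chi(w)=\int e^{ws}\chi(s)\,ds$.

Take $\Sigma_N=\{+,-\}\times[-1,1]^M$, $\phi_e=\eta s_e$, and $\nu_N\propto\sum_\pm\delta_\pm\otimes\rho_\pm^{\otimes M}$. Put $w_e=\tau g_e$. Since $q(w_e)=0$, each of the two signs has Gibbs probability $1/2$. The conditional means of $X$ given the sign are $(\beta N)^{-1}\sum_ew_em_\pm'(w_e)/m(w_e)$. Half of their difference equals
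\[
\frac{\varepsilon\tau^r}{\beta N}\sum_eg_ep'(g_e)\frac{\tilde\chi(w_e)}{m(w_e)}.
\]
As $\tilde\chi(w)/m(w)\to1/2$ when $w\to0$, for small $\eta$ the expectation of this quantity has absolute value at least $cM\tau^r/N\geq ca^{r-2}$. Together with $(i)$, this gives the lower bound in $(iii)$.
\end{proof}

If \eqref{bl} fails and $K$ is infinite, two phases have to be matched at infinitely many values of the coupling. We do this with a Blaschke product, after writing it in a form that a glassy phase can realize.

\begin{lemma}\label{lem2}
Let $\mathcal V\subset\R$ satisfy $\sum_{v\in\mathcal V}e^{-|v|}<\infty$, and let $v_0\in\mathcal V$. There is a continuous real function $\lambda$ with $|\lambda(\theta)|\leq Ce^{-|\theta|}$ such that
\[
\Delta(w)=\int_\R\sqrt{\cosh(w-\theta)}\,\lambda(\theta)\,d\theta
\]
satisfies $\Delta=0$ on $\mathcal V$, $\Delta'=0$ on $\mathcal V\setminus\{v_0\}$, and $\Delta'(v_0)\neq0$.
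\end{lemma}

\begin{proof}
Define
\[
B(w)=\tanh\frac{w-v_0}2\prod_{v\in\mathcal V\setminus\{v_0\}}\tanh^2\frac{w-v}2,\qquad\Delta_0(w)=e^{-w^2}B(w).
\]
For $|\im w|\leq2$, we have $|1-\tanh^2((w-v)/2)|\leq Ce^{|\re w|}e^{-|v|}$. So the product converges locally uniformly there, and $\Delta_0$ has the zeros required of $\Delta$. It suffices to find $\lambda$ with $\Delta=\Delta_0$.

On the strip $|\im w|\leq\pi/2$, each factor of $B$ has modulus at most one. For $j\geq1$, the $j$-th derivative of the factor indexed by $v$ is at most $C_je^{|\re w|}e^{-|v|}$. By the Leibniz rule, $|B^{(j)}(w)|\leq C_je^{j|\re w|}$. Thus every derivative of $\Delta_0$ has Gaussian decay on this closed strip. The Fourier transform $\hat\Delta_0(k)=\int e^{-ikw}\Delta_0(w)\,dw$ is entire. Moving the contour to $\im w=\pm\pi/2$ and integrating by parts, we find for every $j$ that
\[
|\hat\Delta_0(k)|\leq C_j(1+|k|)^{-j}e^{-\pi|\re k|/2},\qquad|\im k|\leq1.
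\]
The function $L(w)=(\cosh w)^{-3/2}$ has Fourier transform
\[
\hat L(k)=\frac{\sqrt2}{\Gamma(3/2)}\,\Gamma\Bigl(\frac34+\frac{ik}2\Bigr)\Gamma\Bigl(\frac34-\frac{ik}2\Bigr).
\]
This has no zeros, and Stirling's formula gives $|1/\hat L(k)|\leq Ce^{\pi|\re k|/2}$ for $|\im k|\leq1$. Define $\lambda$ by
\[
\hat\lambda(k)=-(4k^2+1)\,\hat\Delta_0(k)/\hat L(k).
\]
Then $\lambda$ is real and continuous. Since $\hat\lambda$ is holomorphic and rapidly decreasing for $|\im k|\leq1$, shifting the contour in the inversion formula yields $|\lambda(\theta)|\leq Ce^{-|\theta|}$. Also, $\int e^{\pm\theta/2}\lambda(\theta)\,d\theta=\hat\lambda(\pm i/2)=0$.

A direct computation shows that $(4\partial_w^2-1)\sqrt{\cosh w}=L(w)$. Hence
\[
(4\partial_w^2-1)\Delta=L*\lambda=(4\partial_w^2-1)\Delta_0,
\]
and so $\Delta-\Delta_0=c_+e^{w/2}+c_-e^{-w/2}$. By dominated convergence,
\[
c_\pm=\lim_{w\to\pm\infty}e^{-|w|/2}\Delta(w)=2^{-1/2}\int e^{\mp\theta/2}\lambda(\theta)\,d\theta=0.\qedhere
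\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Item $(iii)$ follows from Theorem \ref{thm2}$(i)$. For $(ii)$, if $K$ has at least three points, then $r\geq3$. Proposition \ref{prop2} and Lemma \ref{lem1}$(i)$ with $j=3$ give
\[
\D(N,M)\leq CM^{1/4}N^{-1/2}+C\sqrt{N/M}\to0.
\]
If $K$ has two points, then $r=2$, and $\D(N,M)\geq c$ by Theorem \ref{thm2}$(iii)$.

For $(i)$, put $\tau=\beta/\sqrt\alpha$, so that $\beta a\geq\tau$ and $\beta a\to\tau$. Proposition \ref{prop2} and the continuity of $b$ give $\limsup\D(N,M)\leq C\alpha\,b(h,\tau)$ for each $h\in L_0^2$. If \eqref{bl} holds, Lemma \ref{lem1}$(ii)$ then shows that $\D(N,M)\to0$.

Suppose now that \eqref{bl} fails. Then $K$ is discrete, so each of its points is an atom of $P$. Choose $x_0\in K\setminus\{0\}$ and apply Lemma \ref{lem2} with $\mathcal V=\tau K$ and $v_0=\tau x_0$. Let $\lambda_\pm$ be the positive and negative parts of $\lambda$, and put
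\[
m_\pm(w)=\int\sqrt{\cosh(w-\theta)}\,\lambda_\pm(\theta)\,d\theta.
\]
Then $m_+-m_-=\Delta$. Neither $\lambda_+$ nor $\lambda_-$ vanishes identically, since $\Delta$ changes sign at $v_0$.

Let $(u_n)_{n\geq1}$ be a Poisson process on $(0,\infty)$ with intensity $u^{-3/2}du$. The normalized weights $\pi_n=u_n/\sum_lu_l$ have the Poisson-Dirichlet law with parameter $1/2$, and $\e\sum_n\pi_n^2=1/2$; see \cite[Chapter 2]{P13}. Independently, let $y_n=(\epsilon_n,\theta^n)\in\{+,-\}\times\R^M$ be i.i.d.\ marks with law
\[
\kappa\ \propto\ \sum_\pm\delta_\pm\otimes\bigl(\sqrt{\cosh\theta}\,\lambda_\pm(\theta)\,d\theta\bigr)^{\otimes M}.
\]
Take $\Sigma_N=\mathbb N\times\{\pm1\}^M$, $\phi_e(n,s)=\tau s_e/(\beta a)$, and
\[
\nu_N(n,s)=\pi_n\prod_e\frac{e^{-\theta_e^ns_e}}{2\cosh\theta_e^n}.
\]
With $w_e=\tau g_e$, we have $\beta H_N=\sum_ew_es_e$. The Gibbs probability of $n$ is proportional to $u_nZ(y_n)$, and the conditional mean of $X$ given $n$ is $\mathcal E(y_n)$, where
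\[
Z(y)=\prod_e\frac{\cosh(w_e-\theta_e)}{\cosh\theta_e},\qquad\mathcal E(y)=\frac1{\beta N}\sum_ew_e\tanh(w_e-\theta_e).
\]

Condition on the couplings. By the mapping theorem, the pairs $(u_nZ(y_n),y_n)$ form a Poisson process with intensity $u^{-3/2}du\otimes Z(y)^{1/2}\kappa(dy)$. So, after relabeling, the Gibbs weights are again Poisson-Dirichlet with parameter $1/2$. Their marks are independent of them and i.i.d.\ with law $\kappa'\propto Z^{1/2}\kappa$. This is the usual invariance of the Poisson-Dirichlet process \cite[Chapter 2]{P13}.

Under $\kappa'$, the two signs have probabilities proportional to $\prod_em_\pm(w_e)$. These are equal, because $\Delta(w_e)=0$. Given the sign, the mean of $\mathcal E$ is
\[
\bar{\mathcal E}_\pm=\frac2{\beta N}\sum_ew_e\frac{m_\pm'(w_e)}{m_\pm(w_e)}.
\]
Since $\Delta'$ vanishes on $\mathcal V\setminus\{v_0\}$,
\[
\bar{\mathcal E}_+-\bar{\mathcal E}_-=\frac{2v_0\Delta'(v_0)}{\beta N\,m_+(v_0)}\,\#\{e:g_e=x_0\}.
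\]
Two replicas have different values of $n$ with averaged probability $1/2$. In that case their marks are independent with law $\kappa'$, and have opposite signs with probability $1/2$. The mean deviation of a random variable is at least half the mean distance between two independent copies of it. Therefore
\[
\D(N,M)\geq\frac18\,\e\bigl|\bar{\mathcal E}_+-\bar{\mathcal E}_-\bigr|=\frac{|v_0\Delta'(v_0)|}{4\beta\,m_+(v_0)}\,\frac MN\,P(\{x_0\})\geq c,
\]
as required.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AW}
Aizenman, M., Wehr, J.: Rounding effects of quenched randomness on first-order phase transitions. {\it Comm. Math. Phys.}, {\bf 130}, 489--528 (1990)

\bibitem{AC}
Auffinger, A., Chen, W.-K.: On concentration properties of disordered Hamiltonians. arXiv:1706.08337 (2017)

\bibitem{BB}
Bauerschmidt, R., Bodineau, T.: A very simple proof of the LSI for high temperature spin systems. {\it J. Funct. Anal.}, {\bf 276}, 2582--2588 (2019)

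\bibitem{C}
Chatterjee, S.: Absence of replica symmetry breaking in the random field Ising model. {\it Comm. Math. Phys.}, {\bf 337}, 93--102 (2015)

\bibitem{CCFS}
Chayes, J. T., Chayes, L., Fisher, D. S., Spencer, T.: Finite-size scaling and correlation lengths for disordered systems. {\it Phys. Rev. Lett.}, {\bf 57}, 2999--3002 (1986)

\bibitem{CP}
Chen, W.-K., Panchenko, D.: Some examples of quenched self-averaging in models with Gaussian disorder. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.}, {\bf 53}, 243--258 (2017); arXiv:1409.2133

\bibitem{DL}
Donoho, D. L., Liu, R. C.: Geometrizing rates of convergence, III. {\it Ann. Statist.}, {\bf 19}, 668--701 (1991)

\bibitem{EW}
Ellis, R. S., Wang, K.: Limit theorems for the empirical vector of the Curie-Weiss-Potts model. {\it Stochastic Process. Appl.}, {\bf 35}, 59--79 (1990)

\bibitem{G}
Garnett, J. B.: Bounded analytic functions. Graduate Texts in Mathematics, {\bf 236}, Springer, New York (2007)

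\bibitem{IK}
Iacobelli, G., K\"ulske, C.: Metastates in finite-type mean-field models: visibility, invisibility, and random restoration of symmetry. {\it J. Stat. Phys.}, {\bf 140}, 27--55 (2010)

\bibitem{P10}
Panchenko, D.: The Ghirlanda-Guerra identities for mixed $p$-spin model. {\it C. R. Acad. Sci. Paris, Ser. I}, {\bf 348}, 189--192 (2010)

\bibitem{P13}
Panchenko, D.: The Sherrington-Kirkpatrick model. Springer Monographs in Mathematics, Springer, New York (2013)

\bibitem{P18}
Panchenko, D.: Free energy in the mixed $p$-spin models with vector spins. {\it Ann. Probab.}, {\bf 46}, 865--896 (2018)

\bibitem{S}
Sion, M.: On general minimax theorems. {\it Pacific J. Math.}, {\bf 8}, 171--176 (1958)

\end{thebibliography}
\end{document}
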